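# Continua of solutions of generalized vector quasi-equilibrium problems with one or several criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** We study generalized vector quasi-equilibrium problems for a family of multivalued criteria with moving cones. We use the constraint, convexity and continuity assumptions of Lin, Ansari and Huang (2007), together with a corrected diagonal condition without which their main theorem fails. Suppose that each criterion is pseudomonotone, that the family is jointly coercive, and that either the family is finite or the underlying convex set is finite dimensional. Then the closure of the set of efficient solutions contains a compact connected set with a covering property of KKM type. This set contains a solution for every single criterion, and we bound its dimension from below. For one criterion, we weaken pseudomonotonicity to quasimonotonicity under one further hemicontinuity assumption.

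**Keywords** Generalized vector quasi-equilibrium problems · Efficient solutions · Pseudomonotone maps · Quasimonotone maps · u-Hemicontinuity · Covering dimension

**Mathematics Subject Classification** 49J40 · 90C29 · 90C33

## 1 Introduction and formulations

Vector equilibrium problems grew out of the vector variational inequalities of Giannessi (1980). Their weak solutions exist under various kinds of generalized monotonicity; see Ansari et al. (2001) and Fu and Wan (2002). Lin et al. (2007, Theorem 3.1) obtained a weak solution for a pseudomonotone multivalued map with a moving cone and a constraint map. More general existence results of this kind are due to Hai and Khanh (2007).

Less is known about efficient solutions, whose existence was raised as a problem by Chen and Hou (2000). The answers of Fang and Huang (2006) and Ceng et al. (2007) need an openness assumption or a strong form of pseudomonotonicity. Existence and connectedness have also been obtained by scalarization, when weighted sums of the criteria are monotone or pseudomonotone; see Lee et al. (1998), Gong (2001) and Zhong et al. (2013). A sum of pseudomonotone maps, however, need not be pseudomonotone.

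In this paper, we impose the corrected assumptions of Lin et al. (2007) on each member of a jointly coercive family of criteria. The family may be arbitrary in finite dimensions and is finite otherwise. In place of one weak solution, we obtain a continuum of limits of efficient solutions that joins the solution sets of all the single criteria. For smooth optimization problems, the description of Pareto sets through subfamilies of objectives appears in Lovison and Pecci (2014) and Gebken et al. (2019). We use neither smoothness nor objective functions. We also treat a single quasimonotone criterion.

All spaces are Hausdorff and all vector spaces are real. Let $X$ be a nonempty convex subset of a topological vector space. We assume throughout that $S:X\to2^X$ has nonempty convex values, that $S^{-1}(y)=\{x:y\in S(x)\}$ is open in $X$ for every $y$, and that $\mathscr F=\{x:x\in S(x)\}$ is closed in $X$.

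A *criterion* $(F,T,C)$ consists of maps $T:X\to2^D$ and $F:D\times X\times X\to2^{\mathcal Z}$ with nonempty values, and of proper closed convex cones $C(x)\subseteq\mathcal Z$ with nonempty interior. Here $D$ is a topological space and $\mathcal Z$ is a topological vector space. Put

$$
\begin{aligned}
P(x)&=\{y\in X:F(T(y),x,y)\subseteq-\operatorname{int}C(x)\},\\
Q(x)&=\{y\in X:F(T(x),x,y)\subseteq-\operatorname{int}C(x)\},\\
R(x)&=\{y\in X:F(T(x),x,y)\subseteq-C(x)\}.
\end{aligned}
$$

The problem of Lin et al. (2007) reads

$$\text{(GVQEP)(I)}\qquad\text{find }\bar x\in S(\bar x)\text{ such that }S(\bar x)\cap Q(\bar x)=\emptyset .$$

Now let $(F_i,T_i,C_i)_{i\in I}$ be a nonempty family of criteria, whose spaces $D_i$ and $\mathcal Z_i$ may differ. For finite $J\subseteq I$, write $Q_J=\bigcap_{i\in J}Q_i$ and $P_J=\bigcap_{i\in J}P_i$, an empty intersection being $X$. Put

$$\mathscr W_J=\{x\in\mathscr F:S(x)\cap Q_J(x)=\emptyset\}.$$

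Thus $\mathscr W_\emptyset=\emptyset$, and $\mathscr W_{\{i\}}$ is the solution set of (GVQEP)(I) for the $i$th criterion.

We say that $y$ *dominates* $x$ if $y\in R_j(x)$ for all $j\in I$ and $y\in Q_i(x)$ for some $i\in I$. We consider two problems:

$$\text{(E)}\quad\begin{cases}\text{Find }\bar x\in S(\bar x)\text{ such that}\\ \text{no point of }S(\bar x)\text{ dominates }\bar x.\end{cases}$$

$$\text{(P)}\quad\begin{cases}\text{Find }\bar x\in S(\bar x)\text{ such that for each }i\in I\\ \text{there is a finite }J\subseteq I\text{ with }\bar x\in\mathscr W_{J\cup\{i\}}\setminus\mathscr W_J.\end{cases}$$

Their solutions are called *efficient* and *pivotal*, respectively. At a pivotal solution, each criterion blocks all the improvements that some finite group of other criteria would accept. For one criterion, both problems coincide with (GVQEP)(I).

## 2 Preliminaries

For given $x,y\in X$, we write $x_\alpha=x+\alpha(y-x)$.

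**Definition 2.1** A criterion is *regular* if the following conditions hold:

- (H1) $F(t,x,x)\subseteq C(x)\cap(-C(x))$ for all $t\in D$ and $x\in X$;
- (H2) $F(t,x,\cdot)$ is $C_x$-convex, that is, for $y,y'\in X$ and $\lambda\in[0,1]$,
$$F(t,x,\lambda y+(1-\lambda)y')\subseteq\lambda F(t,x,y)+(1-\lambda)F(t,x,y')-C(x);$$
- (H3) $T$ has compact values, $F(\cdot,\cdot,y)$ is upper semicontinuous with compact values for each $y$, and $W(x)=\mathcal Z\setminus(-\operatorname{int}C(x))$ has closed graph;
- (H4) $\alpha\mapsto F(T(x_\alpha),x,y)$ is upper semicontinuous at $0_+$ for all $x,y\in X$.

A criterion is *type-I pseudomonotone* if $P(x)\subseteq Q(x)$ for all $x$, and *type-I quasimonotone* if $P(x)\subseteq R(x)$ for all $x$.

*Remark 2.1* Conditions (H2)–(H4) follow from the assumptions of Lin et al. (2007, Theorem 3.1). In (H4), the segment is oriented as in their proof; their Definition 2.1 interchanges its endpoints.

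In place of (H1), they assume only $F(t,x,x)\subseteq C(x)$. The last step of their proof then uses the false inclusion $-\operatorname{int}C+C-C\subseteq-\operatorname{int}C$. Example 3.1 shows that their statement needs a correction.

We use the following maximal element theorem.

**Theorem 2.1** (Lin et al. 2003; see Lin et al. 2007, Theorem 2.2) *Let $Y$ be a nonempty convex subset of a topological vector space, and let $G:Y\to2^Y$ have open lower sections $G^{-1}(y)$. Suppose that there are a nonempty compact $K\subseteq Y$ and a nonempty compact convex $M\subseteq Y$ with $G(x)\cap M\neq\emptyset$ for all $x\in Y\setminus K$. Then there is $x\in Y$ such that $G(x)=\emptyset$ or $x\in\operatorname{co}G(x)$.*

**Definition 2.2** A *system* on a compact space $B$ is a family of closed sets $W_J\subseteq B$, indexed by the finite subsets of $I$, increasing in $J$, and with $W_\emptyset=\emptyset$. An index $i$ is *free at* $x$ if $x\notin W_J$ implies $x\notin W_{J\cup\{i\}}$ for every finite $J$.

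A *labelling* is a family $(A_i)_{i\in I}$ of closed subsets of $B$, only finitely many of them nonempty. We put $\sigma(x)=\{i:x\in A_i\}$. The labelling is *admissible* if $x\notin W_{\sigma(x)}$ for all $x\in B$. Equivalently, $W_J\cap\bigcap_{i\in J}A_i=\emptyset$ for all nonempty finite $J$.

**Lemma 2.1** *For every admissible labelling $(A_i)$, there is an admissible labelling $(A_i')$ with $A_i\subseteq\operatorname{int}A_i'$ for all $i$.*

*Proof* Let $I_0=\{i:A_i\ne\emptyset\}$ and $i\in I_0$. The set $A_i$ misses the closed set

$$\bigcup_{i\in J\subseteq I_0}\Big(W_J\cap\bigcap_{j\in J\setminus\{i\}}A_j\Big).$$

By normality, some closed neighbourhood of $A_i$ misses it too. Replacing $A_i$ by this neighbourhood preserves admissibility. Do this successively for all $i\in I_0$. □

The next lemma is a discrete analogue of selection theorems for maps with contractible values. Its finite dimensional case uses the covers of Ostrand (1965), much as Uspenskij (1998) uses property C.

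**Lemma 2.2** *Let $(W_J)$ be a system on $B$, where $I$ is finite or $B\subseteq\mathbb R^n$. Let $(A_i)$ be an admissible labelling such that some index is free at each point outside $A=\bigcup_iA_i$. Then some admissible labelling covers $B$.*

*Proof* *Case 1: $I$ is finite.* Put $\mathcal K(x)=\{J:x\notin W_J\}$. Then $\mathcal K(x')\supseteq\mathcal K(x)$ for $x'$ near $x$. Hence $B_k=\{x:|\mathcal K(x)|\le k\}$ is closed. Also $B_0=\emptyset$, and $B_k=B$ for large $k$.

Suppose that an admissible labelling covers $A\cup B_{k-1}$. By Lemma 2.1, we may assume that it covers an open set $V\supseteq A\cup B_{k-1}$. On the compact set $B_k\setminus V$ we have $|\mathcal K(x)|=k$, so $\mathcal K$ is locally constant there. Thus $B_k\setminus V$ splits into finitely many disjoint closed pieces on which $\mathcal K$ is constant.

Freeness at $x$ depends only on $\mathcal K(x)$. So each piece has an index $i$ that is free at all its points, and we add the piece to $A_i$. Every point gains at most one label, and that label is free at the point. The new labelling is therefore admissible, and it covers $A\cup B_k$. Induction on $k$ completes this case.

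*Case 2: $B\subseteq\mathbb R^n$.* By Lemma 2.1, we may assume that $(A_i)$ covers an open set $V\supseteq A$. Some index is free at each point of the compact set $B'=B\setminus V$.

We construct finite families $\mathcal C_0,\dots,\mathcal C_n$ of closed subsets of $B'$, each set carrying one label from $I$. The relative interiors of the members of each family will cover $B'$. Let $\mathcal J_k(x)$ be the finite collection of index sets obtained by adding to $\sigma(x)$ the labels of sets containing $x$, at most one set being taken from each of $\mathcal C_0,\dots,\mathcal C_k$. We require

$$x\notin W_J\qquad\text{for all }x\in B',\ J\in\mathcal J_k(x).\tag{1}$$

This holds for $k=-1$, with $\mathcal J_{-1}(x)=\{\sigma(x)\}$.

Assume (1) for $k-1$. For $x\in B'$, choose a free index $i(x)$ and a closed neighbourhood $N_x$ of $x$ in $B'$ that misses

- the sets $W_{J\cup\{i(x)\}}$ with $J\in\mathcal J_{k-1}(x)$;
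- all sets $A_i$, and all members of $\mathcal C_0,\dots,\mathcal C_{k-1}$, that do not contain $x$.

If $x'\in N_x$, then each $J'\in\mathcal J_{k-1}(x')$ is contained in a member of $\mathcal J_{k-1}(x)$. Hence $x'\notin W_{J'\cup\{i(x)\}}$. Let $\mathcal C_k$ consist of finitely many sets $N_x$, labelled by $i(x)$, whose relative interiors cover $B'$. Then (1) holds for $k$.

Choose $\delta>0$ so that each subset of $B'$ of diameter at most $\delta$ in the maximum norm lies in a member of every $\mathcal C_k$. For $k=0,\dots,n$, put

$$G_k=\Big\{x\in\mathbb R^n:\operatorname{dist}\Big(x_l,\ \delta\mathbb Z+\tfrac{k\delta}{n+1}\Big)\ge\tfrac{\delta}{2(n+1)}\ \text{ for }l=1,\dots,n\Big\}.$$

Each $G_k$ is a union of disjoint closed cubes of side less than $\delta$. A given coordinate violates the inequality for at most one $k$, so $G_0,\dots,G_n$ cover $\mathbb R^n$.

For each of the finitely many cubes of $G_k$ that meet $B'$, choose a member of $\mathcal C_k$ containing its trace on $B'$. Add this trace to $A_i$, where $i$ is the label of that member. Each point gains at most one label for each $k$. By (1), the resulting cover of $B$ is admissible. □

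## 3 Existence results for solutions of (GVQEP)

We first record the consequences of regularity that will be used.

**Lemma 3.1** *For a regular criterion, the following statements hold.*

(a) *$Q(x)$ and $R(x)$ are convex, and $x\notin Q(x)$.*

(b) *Let $y\in Q(x)$ and $y'\in X$. Then $(1-\varepsilon)y+\varepsilon y'\in Q(x)$ for all small $\varepsilon>0$. If $y'\in R(x)$, this holds for all $\varepsilon\in[0,1)$.*

(c) *$P^{-1}(y)$ is open in $X$ for every $y$.*

(d) *If $y\in Q(x)$, then $x_\alpha\in P(x)$ for all small $\alpha>0$.*

*Proof* We have $C(x)+\operatorname{int}C(x)\subseteq\operatorname{int}C(x)$ and $C(x)\cap(-\operatorname{int}C(x))=\emptyset$. With (H1) and (H2), this gives (a) and the second assertion of (b).

By (H3), the sets $A=F(T(x),x,y)$ and $A'=F(T(x),x,y')$ are compact. If $A\subseteq-\operatorname{int}C(x)$, then $(1-\varepsilon)A+\varepsilon A'\subseteq-\operatorname{int}C(x)$ for small $\varepsilon$. Now (H2) gives the first assertion of (b).

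For (c), let $y\in P(x)$. The set $\Omega=\{(x',z):z\in-\operatorname{int}C(x')\}$ is open and contains the compact set $\{x\}\times F(T(y),x,y)$. Hence it contains a product neighbourhood $U\times V$ of that set. By (H3), $F(T(y),x',y)\subseteq V$ for $x'$ near $x$, so $y\in P(x')$ for $x'$ near $x$.

For (d), (H4) gives $F(T(x_\alpha),x,y)\subseteq-\operatorname{int}C(x)$ for small $\alpha>0$. For $t\in T(x_\alpha)$, it follows from (H1) and (H2) that

$$F(t,x,x_\alpha)\subseteq\alpha F(t,x,y)+(1-\alpha)F(t,x,x)-C(x)\subseteq-\operatorname{int}C(x).\qquad\square$$

For a convex set $Y\subseteq X$, put

$$\mathscr W_J^Y=\{x\in Y\cap\mathscr F:Y\cap S(x)\cap Q_J(x)=\emptyset\}.$$

**Lemma 3.2** *Let all criteria be regular and type-I pseudomonotone. Let $J\subseteq I$ be finite and $x\in Y\cap\mathscr F$.*

(a) *$x\notin\mathscr W^Y_J$ if and only if $Y\cap S(x)\cap P_J(x)\ne\emptyset$. In particular, $\mathscr W_J^Y$ is closed in $Y$.*

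(b) *Suppose that $y\in Y\cap S(x)$ dominates $x$ and that $y\in Q_i(x)$. Then $x\notin\mathscr W_J^Y$ implies $x\notin\mathscr W^Y_{J\cup\{i\}}$.*

*Proof* (a) One implication follows from $P_J\subseteq Q_J$. The other follows from Lemma 3.1(d), since $Y\cap S(x)$ is convex and contains $x$. Closedness follows from Lemma 3.1(c) and the assumptions on $S$.

(b) Take $y'\in Y\cap S(x)\cap Q_J(x)$. By Lemma 3.1(b), the point $(1-\varepsilon)y+\varepsilon y'$ lies in $Q_J(x)$ for every $\varepsilon\in(0,1)$, and in $Q_i(x)$ for small $\varepsilon$. It also lies in $Y\cap S(x)$. □

We can now prove the main result.

**Theorem 3.1** *Let $(F_i,T_i,C_i)_{i\in I}$ be regular, type-I pseudomonotone criteria. Assume that*

(i) *$I$ is finite, or $X$ is finite dimensional;*

(ii) *there are a nonempty compact $K\subseteq X$ and a nonempty compact convex $M\subseteq X$ such that each $x\in X\setminus K$ is dominated by a point of $M\cap S(x)$.*

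*Then the set $\mathscr P$ of pivotal solutions is nonempty and consists of efficient solutions. Its closure is compact and has a connected component $\Gamma$ with the following properties, where $J$ is any nonempty finite subset of $I$.*

(a) *For every closed cover $(A_i)_{i\in J}$ of $\Gamma$, there is $x\in\Gamma$ with $x\in\mathscr W_{\{i\in J:\,x\in A_i\}}$.*

(b) *For every $i\in I$, the set $\Gamma$ contains a solution of (GVQEP)(I) for the $i$th criterion.*

(c) *If $\varphi_i:X\to[0,\infty)$ is continuous and vanishes on $\mathscr W_{J\setminus\{i\}}$ for each $i\in J$, then all these functions take the same value at some point of $\Gamma$.*

(d) *If $\bigcap_{i\in J}\mathscr W_{J\setminus\{i\}}=\emptyset$, then the covering dimension of $\Gamma$ is at least $|J|-1$.*

*Proof* Lemma 3.2(b), with $Y=X$, shows that pivotal solutions are efficient. By (ii), they lie in the compact set $K_0=K\cap\mathscr F$. Put $E=\overline{\mathscr P}\subseteq K_0$.

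By Lemma 3.2(a), the sets $\mathscr W_J\cap K_0$ form a system on $K_0$. By the definition of $\mathscr P$, some index is free at each point of $K_0\setminus E$.

*Step 1: no admissible labelling covers $E$.* Suppose that one does. By Lemma 2.2, an admissible labelling $(A_i)$ covers $K_0$.

For each nonempty finite $J$, the compact set $\bigcap_{i\in J}A_i$ misses $\mathscr W_J$. By Lemma 3.2(a), it is covered by the open sets $S^{-1}(y)\cap P_J^{-1}(y)$, $y\in X$. Only finitely many of these compact sets are nonempty. Moreover, $K$ is covered by the open sets $S^{-1}(y)$. Hence there is a finite set $N\subseteq X$ such that

$$
\begin{aligned}
N\cap S(x)&\ne\emptyset&&\text{for }x\in K,\\
N\cap S(x)\cap P_{\sigma(x)}(x)&\neq\emptyset&&\text{for }x\in K_0.
\end{aligned}\tag{2}
$$

The set $Y=\operatorname{co}(M\cup N)$ is compact and convex. By (ii) and (2), it meets $S(x)$ for every $x\in X$. Thus $(\mathscr W_J^Y)$ is a system on the compact set $Y\cap\mathscr F$.

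By (2), the labelling $(A_i\cap Y)$ is admissible for this system, and it covers $Y\cap K_0$. At every other point of $Y\cap\mathscr F$, some index is free, by (ii) and Lemma 3.2(b). A second application of Lemma 2.2 gives an admissible labelling $(B_i)$ that covers $Y\cap\mathscr F$.

For $x\in Y$, put $\tau(x)=\{i:x\in B_i\}$ and

$$G(x)=Y\cap S(x)\cap P_{\tau(x)}(x).$$

If $x\notin\mathscr F$, then $G(x)=Y\cap S(x)\ne\emptyset$. If $x\in\mathscr F$, then $G(x)\neq\emptyset$ by admissibility and Lemma 3.2(a). For $y\in Y$, the set

$$G^{-1}(y)=Y\cap S^{-1}(y)\cap\bigcap_{i:\,B_i\neq\emptyset}\big[(Y\setminus B_i)\cup P_i^{-1}(y)\big]$$

is open in $Y$. Theorem 2.1 therefore gives $x\in\operatorname{co}G(x)$. Then $x\in S(x)$, so $x\in B_i$ for some $i$. Hence $x\in\operatorname{co}P_i(x)\subseteq Q_i(x)$, contrary to Lemma 3.1(a).

This proves Step 1. The empty labelling is admissible, so in particular $\mathscr P\ne\emptyset$.

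*Step 2: choice of $\Gamma$.* Suppose that every component of $E$ is covered by some admissible labelling. By Lemma 2.1, we may assume that this labelling covers a neighbourhood of the component. In a compact space, each neighbourhood of a component contains a clopen set containing that component.

Hence $E$ splits into finitely many disjoint closed sets $E_k$, each covered by an admissible labelling $(A_i^k)$. The sets $A_i=\bigcup_k(A_i^k\cap E_k)$ form an admissible labelling that covers $E$, contrary to Step 1.

So some component $\Gamma$ is not covered by any admissible labelling. This proves (a).

*Step 3: proof of (b)–(d).* For (b), apply (a) with $J=\{i\}$ and $A_i=\Gamma$.

For (c), apply (a) to the sets $A_i=\{x\in\Gamma:\varphi_i(x)=\min_{j\in J}\varphi_j(x)\}$, and let $x$ be the point obtained. If $x\notin A_j$ for some $j\in J$, then $x\in\mathscr W_{J\setminus\{j\}}$. This gives $\varphi_j(x)=0$ and hence $x\in A_j$, a contradiction. So $x$ lies in every $A_i$.

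For (d), the sets $U_i=\Gamma\setminus\mathscr W_{J\setminus\{i\}}$, $i\in J$, form an open cover of $\Gamma$. If $\dim\Gamma\le|J|-2$, there are relatively open sets $V_i\subseteq U_i$ that cover $\Gamma$ and have empty intersection. Then the closed sets $A_i=\Gamma\setminus V_i$ cover $\Gamma$.

Each $x\in\Gamma$ lies in some $V_j$. For this $j$, we have $\{i:x\in A_i\}\subseteq J\setminus\{j\}$ and $x\notin\mathscr W_{J\setminus\{j\}}$. This contradicts (a). □

*Remark 3.1* (a) For one criterion, the coercivity condition of Lin et al. (2007) is

$$M\cap S(x)\cap P(x)\neq\emptyset\qquad\text{for all }x\in X\setminus K,\tag{3}$$

and it implies (ii). Thus Theorem 3.1 contains the corrected form of their theorem. No novelty is claimed for this special case.

(b) The criteria are linked only through (ii), which is automatic when $X$ is compact.

For scalar criteria, pivotal solutions have positive multipliers.

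**Corollary 3.1** *In Theorem 3.1, let $\mathcal Z_i=\mathbb R$ and $C_i(x)=[0,\infty)$, and put $f_i(x,y)=\max F_i(T_i(x),x,y)$. For every pivotal solution $\bar x$ and every $i\in I$, there is a finitely supported $\lambda\ge0$ with $\lambda_i>0$ such that*

$$\sum_{j\in I}\lambda_jf_j(\bar x,y)\ge0\qquad\text{for all }y\in S(\bar x).$$

*If $I$ is finite, all $\lambda_j$ can be taken positive.*

*Proof* Choose $J$ with $\bar x\in\mathscr W_{J\cup\{i\}}\setminus\mathscr W_J$. The functions $f_j(\bar x,\cdot)$, $j\in J\cup\{i\}$, are convex and are not simultaneously negative at any point of $S(\bar x)$. By the theorem of Fan et al. (1957), some nonzero nonnegative combination of them is nonnegative on $S(\bar x)$. Since $\bar x\notin\mathscr W_J$, the coefficient $\lambda_i$ is positive. For finite $I$, add the inequalities obtained for all $i$. □

An operator $B:X\to\mathcal X^*$ defines the criterion

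$$T(x)=\{B(x)\},\qquad F(t,x,y)=\{\langle t,y-x\rangle\},\qquad C(x)=[0,\infty).$$

Let $X$ be a weakly compact convex subset of a Banach space $\mathcal X$. Give $X$ the weak topology and $D=\mathcal X^*$ the norm topology. If $B$ is hemicontinuous, this criterion is regular. Its type-I pseudomonotonicity is the usual pseudomonotonicity of $B$.

**Corollary 3.2** *Let $X$ be as above, and let $S$ satisfy the standing assumptions for the weak topology. Let $C$ be a convex cone in a locally convex space $\mathcal Z$, possibly with empty interior, and let $A:X\to L(\mathcal X,\mathcal Z)$. Suppose that a set $\Xi\subseteq\mathcal Z^*$ of functionals nonnegative on $C$ separates the points of $\mathcal Z$, and that $x\mapsto\xi\circ A(x)$ is pseudomonotone and hemicontinuous for each $\xi\in\Xi$. If $\mathcal X$ or $\mathcal Z$ is finite dimensional, then there is $\bar x\in S(\bar x)$ such that*

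$$\langle A(\bar x),y-\bar x\rangle\notin-C\setminus\{0\}\qquad\text{for all }y\in S(\bar x).$$

*Proof* If $\mathcal Z$ is finite dimensional, replace $\Xi$ by a finite separating subset. Apply Theorem 3.1 with $I=\Xi$ and $K=M=X$, and let $\bar x$ be efficient. If $z\in-C\setminus\{0\}$, then $\xi(z)\le0$ for all $\xi\in\Xi$, with strict inequality for at least one. So a point $y$ violating the assertion would dominate $\bar x$. □

Next we weaken the monotonicity assumption for a single criterion. The alternative in the proof is adapted from the scalar argument of Aussel and Hadjisavvas (2004).

**Theorem 3.2** *Let $(F,T,C)$ be a regular criterion satisfying (3) for a nonempty compact $K\subseteq X$ and a nonempty compact convex $M\subseteq X$. Assume that*

(i) *$\alpha\mapsto F(T(x_\alpha),x_\alpha,y)$ is upper semicontinuous at $0_+$ for all $x,y\in X$;*

(ii) *for all $x\in X$ and $y\in\operatorname{co}P(x)$, there is $t\in T(x)$ with $F(t,x,y)\cap\operatorname{int}C(x)=\emptyset$.*

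*Then (GVQEP)(I) has a solution.*

*Proof* Put $G(x)=S(x)\cap P(x)$ for $x\in\mathscr F$, and $G(x)=S(x)$ otherwise. The sets

$$G^{-1}(y)=S^{-1}(y)\cap[(X\setminus\mathscr F)\cup P^{-1}(y)]$$

are open. By Theorem 2.1, there is $x$ with $G(x)=\emptyset$ or $x\in\operatorname{co}G(x)$. In both cases $x\in\mathscr F$. In the first case, $x$ is a solution by Lemma 3.1(d).

In the second case, $x$ is a convex combination of finitely many points of $P(x)$. By Lemma 3.1(c), $x\in\operatorname{co}P(x')$ for all $x'$ near $x$.

Suppose that $y\in Q(x)$. By (i) and the product neighbourhood argument of Lemma 3.1(c), we have $y\in Q(x_\alpha)$ for small $\alpha$. Fix $\alpha\in(0,1)$ such that $y\in Q(x_\alpha)$ and $x\in\operatorname{co}P(x_\alpha)$.

Let $t\in T(x_\alpha)$ and $c\in F(t,x_\alpha,x_\alpha)\subseteq C(x_\alpha)$. By (H2),

$$c=(1-\alpha)a+\alpha b-c'$$

with $a\in F(t,x_\alpha,x)$, $b\in-\operatorname{int}C(x_\alpha)$ and $c'\in C(x_\alpha)$. Hence $a\in\operatorname{int}C(x_\alpha)$. As $t$ was arbitrary, this contradicts (ii). Therefore $Q(x)=\emptyset$, and $x$ is a solution. □

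*Remark 3.2* By (H3), both (H4) and (i) hold whenever $T$ is upper semicontinuous along segments.

Condition (ii) holds for every type-I quasimonotone criterion, because $R(x)$ is convex. It also holds if, for each $x$, there are $t_x\in T(x)$ and a nonzero continuous linear functional $\xi_x$, nonnegative on $C(x)$, such that $\xi_x\le0$ on $F(t_x,x,y)$ for all $y\in P(x)$. No continuity of $t_x$ or $\xi_x$ is required.

We finish with examples, in all of which $S(x)=X$. In the first three,

$$X=\{x\in\mathbb R^2:x\ge0,\ |x|\le1\},\qquad\rho_i(x)=\frac{1-|x|^2}{2(1-x_i)}\ \ (x\ne e_i),\qquad\rho_i(e_i)=1 .$$

We have $0\le\rho_i\le1$, and $\rho_i$ vanishes exactly at the points of the arc $|x|=1$ other than $e_i$. Also, $\rho_i$ is continuous along every segment in $X$, because $\rho_i(e_i+sd)=1+s|d|^2/(2d_i)$ for feasible $d\ne0$. For nonzero $v\ge0$, the only maximizer of $\langle v,\cdot\rangle$ on $X$ is $v/|v|$.

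*Example 3.1 (the diagonal condition).* Let $v(z)=(1,\rho_1(z))$, $D=X\times[0,1]^2$, $T(z)=\{(z,v(z))\}$, $C(x)=[0,\infty)$ and

$$F((z,a),x,y)=\{\langle a,z-y\rangle+2|x-z|\}.$$

Then $F$ is continuous and affine in $y$, the map $T$ is continuous along segments, and $F(t,x,x)\subseteq C(x)$. Since $F(T(y),x,y)=\{2|x-y|\}$, all sets $P(x)$ are empty. So every assumption of Lin et al. (2007, Theorem 3.1) holds.

A solution would satisfy $x=v(x)/|v(x)|$ and would lie on the arc. But $v(x)=e_1$ at the points $x\ne e_1$ of the arc, while $v(e_1)=(1,1)$. Hence there is no solution.

*Example 3.2 (weights cannot be prescribed).* Let $B_1(x)=-(x_1+\rho_2(x))e_1$ and $B_2(x)=-(x_2+\rho_1(x))e_2$. Both scalar factors are positive on $X$, so both operators are pseudomonotone, and Theorem 3.1 applies.

Let $\lambda_1,\lambda_2>0$. A solution of the variational inequality for $\lambda_1B_1+\lambda_2B_2$ must lie on the open arc, where this operator equals $-(\lambda_1x_1,\lambda_2x_2)$. Hence a solution exists if and only if $\lambda_1=\lambda_2$.

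*Example 3.3 (each criterion must be pseudomonotone in Theorem 3.1).* The operator $B_1(x)=(x_1-1)e_1$ is monotone, and $B_2(x)=-\rho_1(x)e_2$ is quasimonotone. There is no efficient solution:

- a point with $|x|<1$ is dominated by $x+\varepsilon e_1$ for small $\varepsilon>0$;
- a point $x\neq e_1$ of the arc is dominated by $e_1$;
- the point $e_1$ is dominated by $e_2$.

Yet the pair $(B_1,B_2)$, viewed as one criterion with cone $\mathbb R^2_+$, is type-I pseudomonotone. Indeed, $y\in P(x)$ forces $y_1>x_1$ and $y_2>x_2$. Then $|x|<1$, and so $y\in Q(x)$.

*Example 3.4 (condition (i) and part (d) of Theorem 3.1).* Let $X$ be the unit ball of $\ell^2(I)$ with the weak topology, and let $B_i(x)=x-e_i$.

By the theorem of Fan et al. (1957), $x\in\mathscr W_J$ if and only if some $a\in\operatorname{co}\{e_j:j\in J\}$ satisfies $\langle x-a,y-x\rangle\ge0$ on $X$. Taking $y=a$, we find $\mathscr W_J=\operatorname{co}\{e_j:j\in J\}$.

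If $I$ is finite, then $\mathscr P$ is the relative interior of the simplex $\mathscr W_I$, so the bound in (d) is attained. If $I$ is infinite, then $\mathscr P=\emptyset$.

If $I$ is uncountable, there is not even an efficient solution. Given $x$, choose $i$ with $x_i=0$. Then $x$ is dominated by $x+\varepsilon e_i$ if $\|x\|<1$, and by $0$ if $\|x\|=1$.

*Example 3.5 (condition (i) of Theorem 3.2).* Let $\Lambda$ be uncountable, and let $X=\{x\in\ell^2(\Lambda):x\ge0,\ \sum_\gamma x_\gamma\le1\}$ with the weak topology. Let $D$ be the set $X$ with the discrete topology, $T(z)=\{z\}$ and $C(x)=[0,\infty)$. For each $z$, choose $\gamma(z)$ with $z_{\gamma(z)}=0$. Put

$$g(x,y)=-2\sum_\gamma(y_\gamma-x_\gamma)_+,$$

$$h(z,x,y)=x_{\gamma(z)}-y_{\gamma(z)}-\sum_{z_\gamma>0}\Big(1-\frac{x_\gamma}{z_\gamma}\Big)_+(y_\gamma-x_\gamma),$$

and $F(z,x,y)=[g(x,y),h(z,x,y)]$.

The terms of both series are bounded in absolute value by $y_\gamma+z_\gamma$, so $g$ and $h$ are continuous in $x$. Both vanish when $y=x$, and $h$ is affine in $y$. For $0<\alpha<1$,

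$$h(x_\alpha,x,y)\le-y_{\gamma(x)}=h(x,x,y)\le0 .$$

Thus the criterion is regular and type-I quasimonotone. But $e_{\gamma(x)}\in Q(x)$ for every $x$, so (GVQEP)(I) has no solution.

## 4 Conclusions

We corrected the diagonal condition in the main theorem of Lin et al. (2007) and strengthened the corrected theorem in two directions. For a jointly coercive family of regular pseudomonotone criteria, finite unless $X$ is finite dimensional, the closure of the set of pivotal solutions contains a continuum that meets the solution set of every criterion. This continuum has a covering property, which yields a lower bound for its dimension. For one regular coercive criterion, quasimonotonicity suffices under a second hemicontinuity condition, and that condition cannot be dropped.

We have not settled whether efficient solutions always exist for countably many criteria when $X$ is infinite dimensional. Example 3.4 shows that pivotal solutions need not exist in that case.
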